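# Shared Subspace Estimation without Gaussian Designs: Sharp Rates from Logarithmically Many Samples per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax rate for estimating a $k$-dimensional subspace shared by $T$ classification tasks is known when all tasks have the same Gaussian covariate law. We study when this rate survives without that assumption. For a known analytic link and $T\ge k^2$, we give a polynomial-time estimator that attains it under unknown, task-dependent, well-conditioned sub-Gaussian designs, once each task has $n\gtrsim k\log T$ observations. This requirement does not involve the ambient dimension, and the result also covers additive-noise regression. The logarithm cannot be removed: for logistic classification with Rademacher covariates and $n=o(\log T)$, no estimator converges at any polynomial rate in $T$. For bounded rank, the Gaussian rate is therefore universal exactly when $n\gtrsim\log T$. The upper bound rests on a multitask lemma for task statistics that need only improve on a given candidate subspace.

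## 1 Introduction

A shared representation is most valuable when no single task has enough data to learn it. A hospital, a user or a device may hold far fewer labels than there are features. Such sources also differ in their covariate distributions, which are rarely Gaussian and cannot be estimated from so few observations.

Cai, Chakraborty and Kpotufe (2026), henceforth CCK, recently found the minimax rate for estimating a subspace shared by many classification tasks. Their analysis of nonlinear models uses Stein's identity and rotational symmetry, so it needs one Gaussian covariate law common to all tasks. They leave task-dependent covariances, non-Gaussian designs and dependent tasks open. This paper asks:

> *How many observations per task are needed for the Gaussian rate to hold under general covariate distributions?*

Two obstacles arise. A task with fewer observations than features cannot estimate its own parameter, and without Stein's identity its first moment points in the wrong direction. Even on a low-dimensional subspace, fitting a nonlinear link creates a bias that averaging over tasks does not remove.

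We show that order $k\log T$ observations per task overcome both obstacles, and that order $\log T$ are necessary.

### 1.1 Problem Formulation

There are $T\ge2$ tasks. Task $t$ provides $n$ i.i.d. pairs $(X_{t,i},Y_{t,i})$ from a law $P_t$ under which
$$
\mathbb E[Y\mid X=x]=g(\beta_t^\top x),\qquad \beta_t\in\mathbb R^d,\quad \|\beta_t\|\le1 .
$$
The link $g$ is known. The target is $\mathcal V=\operatorname{span}(\beta_1,\dots,\beta_T)$, whose dimension $k$ is known. Let $\mathcal P(\lambda)$ be the class of task collections for which $\Sigma_\beta=T^{-1}\sum_t\beta_t\beta_t^\top$ has rank $k$ and smallest nonzero eigenvalue at least $\lambda$.

We use the largest and the root-mean-square sine of the principal angles:
$$
\sin_\Theta(\widehat{\mathcal V},\mathcal V)=\|\Pi_{\widehat{\mathcal V}}-\Pi_{\mathcal V}\|,\qquad
\overline{\sin}_\Theta(\widehat{\mathcal V},\mathcal V)=\frac{\|\Pi_{\widehat{\mathcal V}}-\Pi_{\mathcal V}\|_F}{\sqrt{2k}} .
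$$
Since $\overline{\sin}_\Theta\le\sin_\Theta\le\sqrt k\,\overline{\sin}_\Theta$, the two losses are equivalent for bounded $k$. The Gaussian benchmark of Niu et al. (2024) and CCK is
$$
\mathcal R_\star=R\wedge1,\qquad R=\sqrt{\frac{d}{Tn\lambda}}+\sqrt{\frac{d}{Tn^2\lambda^2}} .
$$
For the logistic link and Gaussian covariates, CCK attain it for every $n\ge2$ by aggregating the first moments $n^{-1}\sum_iY_{t,i}X_{t,i}$. The next example shows what fails for other designs.

**Example 1.** Let $g$ be logistic and $X$ uniform on $\{\pm1\}^2$. Let $\beta_t=\theta_tv_\eta$, where $\theta_t\in[\frac12,1]$, $0<\eta<1$ and $v_\eta=\frac12(1,1)+\frac\eta2(1,-1)$. Then
$$
\mathbb E[YX]=\tfrac14\tanh(\theta_t/2)\,(1,1)+\tfrac14\tanh(\eta\theta_t/2)\,(1,-1),
$$
which is not parallel to $v_\eta$, although the design is isotropic and known. Theorem 3.8 shows that no other statistic repairs this when $n$ is fixed.

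### 1.2 Our Contribution

**• A contractive multitask lemma.** The multitask lemma of CCK needs task statistics whose means span $\mathcal V$, or a known linear image of it. We need less. Given a candidate subspace $\mathcal U$, a statistic must recover a fixed fraction of the part of $\beta_t$ that $\mathcal U$ misses. Its bias may be a large multiple of $\operatorname{dist}(\beta_t,\mathcal U)$. Theorem 3.2 shows that spectral aggregation then improves $\mathcal U$ geometrically, down to the benchmark error. No warm start is needed, and the condition number of $\Sigma_\beta$ plays no role.

**• Sharp rates for nonlinear models with few samples per task.** We construct such statistics from $O(k\log T)$ observations under any well-conditioned sub-Gaussian design. This gives a polynomial-time estimator with error $O(\mathcal R_\star)$ on both sides of the transition $n\lambda\asymp1$, with no logarithmic loss (Theorem 3.3). A matching lower bound holds for each choice of covariate laws (Theorem 3.6). With more observations, the tasks may even share their inputs (Theorem 3.4).

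**• A logarithmic threshold.** With Rademacher covariates and the logistic link, the minimax risk is at least $e^{-C_\alpha n}T^{-\alpha}$ for every $\alpha>0$ (Theorem 3.8). Thus the sufficiency of two observations per task depends on the Gaussian design.

**Table 1.** Nonlinear multitask models. Full conditions are in the cited statements.

| Covariates | Samples per task | Minimax risk | Source |
|---|---|---|---|
| Common Gaussian law (classification) | $n\gtrsim1$ | $\mathcal R_\star$ in $\sin_\Theta$ | CCK |
| Unknown, task-dependent, sub-Gaussian | $n\gtrsim k\log T$ | $\mathcal R_\star$ in $\overline{\sin}_\Theta$ | Theorems 3.3, 3.6 |
| The same, dependent across tasks | $n\gtrsim d\log(dT)$ | $\mathcal R_\star$ in $\sin_\Theta$ | Theorems 3.4, 3.6 |
| Rademacher (logistic link) | $n=o(\log T)$ | $T^{-o(1)}$ in $\sin_\Theta$ | Theorem 3.8 |

### 1.3 Other Related Work

**Linear models.** Tripuraneni et al. (2021), Niu et al. (2024) and CCK analyze spectral estimators. Our use of two independent replicas per task follows Niu et al. Under task-dependent covariances, their estimator targets the span of the cross-moments, which can differ from $\mathcal V$. The linear result of CCK and the algorithm of Zhang et al. (2024a) recover $\mathcal V$ itself, but require $n\gtrsim d$.

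**Nonlinear models.** The nonlinear rates of Niu et al. and CCK require Gaussian covariates. Their first-moment estimators do not need to know the link, whereas ours does. Tripuraneni et al. (2020) and Zhang et al. (2024b) treat more general covariates through nonconvex empirical risk minimization. Their bounds include the cost of fitting each task's coefficients, which does not decrease with $T$.

**Incidental parameters.** The second obstacle above is the problem of Neyman and Scott (1948). Hahn and Newey (2004) and Bonhomme et al. (2024) correct such bias to a fixed order, for a target of fixed dimension. Lin et al. (2024) study bias correction for a single model of growing dimension. Failure of identification in short binary panels is classical (Chamberlain, 2010).

**Techniques.** Enlarging and then pruning a subspace is a standard device in low-rank recovery (Lee and Bresler, 2010; Jain et al., 2014). Cancelling bias by complex-valued randomization goes back to Stefanski (1989). Our weights implement a differential operator of the kind used by Marcus et al. (2015) to produce multi-affine functions. We also use leave-one-out arguments (El Karoui et al., 2013), moment-matching priors (Lepski et al., 1999), and the hidden-sign prior of CCK.

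### 1.4 Organization and Notation

**Organization.** Section 2 gives the assumptions and Section 3 the results. Section 4 analyzes the contractive lemma, and Section 5 applies it. Section 6 discusses limitations. The remaining proofs are in the appendices.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ the Frobenius and trace norms. The norm $\|M\|_{(k)}$ is the Euclidean norm of the $k$ largest singular values $\sigma_1(M),\dots,\sigma_k(M)$. The orthogonal projector onto $\mathcal U$ is $\Pi_{\mathcal U}$, and $\mathcal U_{\mathbb C}=\mathcal U+\mathrm i\,\mathcal U$. Transposition never includes conjugation. A random vector $Z$ is $\sigma$-sub-Gaussian if $\|v^\top Z\|_{\psi_2}\le\sigma$ for all real unit vectors $v$. Unless stated otherwise, $c,C>0$ depend only on $g$, on the constant $K$ below and, in the lower bounds, on the response family.

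## 2 Preliminaries

**Setup.** Fix a constant $K\ge1$.

**Condition 2.1 (Link).** The link extends holomorphically to a neighborhood of a strip $\{|\operatorname{Im}s|\le r_0\}$, with $|g'|,|g''|\le K$ on the strip. On the real line, $g$ is real and $g'>0$.

The logistic, probit, Cauchit, softplus and identity links all qualify. We extend $g$ to a $K$-Lipschitz function on $\mathbb C$ by clipping the imaginary part of its argument to $[-r_0,r_0]$.

**Condition 2.2 (Covariates and responses).** Under each $P_t$, the vector $X$ is $K$-sub-Gaussian and $\mathbb E XX^\top\succeq K^{-1}I$. Given $X$, the noise $Y-g(\beta_t^\top X)$ has $\psi_2$-norm at most $K$.

The covariate and noise laws are otherwise arbitrary, and they may depend on $\beta_t$.

**Representation error.** For a subspace $\mathcal U$ of any dimension, put
$$
D(\mathcal U)=\Big(\frac1T\sum_t\operatorname{dist}(\beta_t,\mathcal U)^2\Big)^{1/2}=\|(I-\Pi_{\mathcal U})\Sigma_\beta^{1/2}\|_F\le1 .
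$$
On $\mathcal P(\lambda)$, every $k$-dimensional $\mathcal U$ satisfies
$$
\overline{\sin}_\Theta(\mathcal U,\mathcal V)\le D(\mathcal U)/\sqrt{k\lambda}. \tag{1}
$$

**Standard tools.** We use Bernstein's inequality, net arguments and the uniform law for VC classes as in Vershynin (2018). We also need the following facts.

**(F1)** For positive semidefinite $M,N$, we have $\|M^{1/2}-N^{1/2}\|_F^2\le\|M-N\|_*$ (Powers and Størmer, 1970). If $N\succ0$, then also $\|M^{1/2}-N^{1/2}\|\le\|M-N\|/\lambda_{\min}(N)^{1/2}$. For any two matrices of equal size, $\|(MM^\top)^{1/2}-(NN^\top)^{1/2}\|_F\le\sqrt2\|M-N\|_F$ (Araki and Yamagami, 1981).

**(F2)** If $\|\xi\|_{\psi_2}\le K$ and $Z\sim N(0,1)$ is independent of $\xi$, then $\xi+2KZ$ satisfies a log-Sobolev inequality with constant $CK^2$ (Chen et al., 2021, Theorem 2). A density $e^{-V}$ on an interval with $V''\ge\frac12$ satisfies one with constant $2$. A centered $1$-Lipschitz function of any number of independent variables of these two kinds has $\psi_2$-norm at most $CK$ (Bakry et al., 2014, Chapter 5).

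**(F3)** Let $Z_1,\dots,Z_m$ be independent positive semidefinite $p\times p$ matrices. If $s>0$ and $\mathbb Ee^{sZ_i}\preceq e^aI$, then $\mathbb P(\|\sum Z_i\|\ge x)\le pe^{ma-sx}$. If $\sum\mathbb EZ_i=I$ and $\|Z_i\|\le a$, then $\frac12I\preceq\sum Z_i\preceq2I$ with probability at least $1-2pe^{-c/a}$ (Tropp, 2012).

**(F4)** A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant (Kirszbraun, 1934).

## 3 Overview of Main Results

### 3.1 Contractive Multitask Lemma

**Setting.** Fix a candidate subspace $\mathcal U$ and let $\Delta_t=\operatorname{dist}(\beta_t,\mathcal U)$. Each task supplies two statistics $z_t^{(1)},z_t^{(2)}\in\mathbb R^d$, which may depend on $\mathcal U$.

**Estimator.** Form
$$
\widehat M=\frac1{2T}\sum_{t=1}^T\big(z_t^{(1)}z_t^{(2)\top}+z_t^{(2)}z_t^{(1)\top}\big).
$$
Let $\mathcal W_j$ be spanned by eigenvectors for its $j$ algebraically largest eigenvalues, with $\mathcal W_j=\mathbb R^d$ if $j\ge d$.

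**Condition 3.1 (Contractive task statistics).**

1. The $2T$ statistics are independent, and each $z_t^{(a)}-\mathbb Ez_t^{(a)}$ is $\sigma$-sub-Gaussian.
2. There are surrogates $\widetilde\beta_t$ with $\|\widetilde\beta_t-\beta_t\|\le L\Delta_t$ and $\|(I-\Pi_{\mathcal U})(\widetilde\beta_t-\beta_t)\|\le\rho\Delta_t$.
3. For $a=1,2$, we have $\|\mathbb Ez_t^{(a)}-\widetilde\beta_t\|\le c_0\Delta_t+q$.

The surrogates need not lie in any low-dimensional subspace.

**Theorem 3.2 (Contractive multitask lemma).** *Let $L\ge1$ and $\rho\in(0,1)$. There are $c_0\in(0,1)$, an integer $N_0$ and a constant $C$, depending only on $L$ and $\rho$, such that the following holds. Suppose the tasks belong to $\mathcal P(\lambda)$ and Condition 3.1 holds. Put $\delta=\sigma\sqrt{d/T}+\sigma^2\sqrt{d/(T\lambda)}$. Then*
$$
\begin{aligned}
&\text{(a)}\quad \mathbb E\,D(\mathcal U+\mathcal W_{N_0k})\le\tfrac{1+\rho}{2}\,D(\mathcal U)+C(\sqrt k\,\delta+q),\\
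&\text{(b)}\quad \mathbb E\,D(\mathcal W_k)\le C\big(D(\mathcal U)+\sqrt k\,\delta+q\big),\\
&\text{(c)}\quad \mathbb E\sin_\Theta(\mathcal W_k,\mathcal V)\le C\big(D(\mathcal U)+\delta+q\big)/\sqrt\lambda .
\end{aligned}
$$

Part (a) reduces the error and increases the dimension. Part (b) restores dimension $k$ and loses only a constant factor. When $\sigma\asymp n^{-1/2}$, we have $\delta\asymp\sqrt\lambda R$, so by (1) the resulting error floor is the benchmark.

### 3.2 Instantiations of the Contractive Lemma

#### 3.2.1 Task-Dependent Designs with Few Samples

Each task fits its model on the current subspace, with a bias correction, and takes one gradient step in $\mathbb R^d$. The estimator alternates the two operations of Theorem 3.2 on these statistics. Section 5 gives the details.

**Theorem 3.3 (Few-shot upper bound).** *Assume Conditions 2.1 and 2.2, with independent tasks. Suppose that $n\ge Ck\log T$ and $T\ge k^2$, or that $n\ge Ck\log^2T$. There is a randomized polynomial-time estimator, which uses only the data and $g,K,k$, such that on $\mathcal P(\lambda)$*
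$$
\mathbb E\,\overline{\sin}_\Theta(\widehat{\mathcal V},\mathcal V)\le C\left(\left[\sqrt{\frac{d}{Tn\lambda}}+\sqrt{\frac{d}{Tn^2\lambda^2}}\right]\wedge1\right).
$$
*The constants do not depend on $d,k,n,T$ or $\lambda$.*

#### 3.2.2 Tasks with Shared Inputs

We say that the tasks have *dependent inputs* if covariates of different tasks may be arbitrarily dependent, while the responses are independent given all covariates. Each response keeps the conditional law prescribed by $P_t$ at its own covariate. Multi-label data, where all tasks label the same $n$ inputs, are an example.

**Theorem 3.4 (Dependent inputs).** *Assume Conditions 2.1 and 2.2, dependent inputs, and $n\ge Cd\log(dT)$. There is a randomized polynomial-time estimator with $\mathbb E\sin_\Theta(\widehat{\mathcal V},\mathcal V)\le C\mathcal R_\star$ on $\mathcal P(\lambda)$.*

Dependence on $d$ is unavoidable here, since $n<d$ shared inputs leave some directions unobserved.

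#### 3.2.3 Minimax Rates and the Threshold

**Definition 3.5 (Regular response family).** Let $l(y,s)$ be the log-density of $Y$ given the index $s=\beta^\top X$, and let primes denote derivatives in $s$. The family is *regular* if $l$ is twice continuously differentiable in $s$, $\mathbb E_s\,l'(Y,s)=0$, and
$$
\sup_s\ \mathbb E_s\sup_{|s'-s|\le2}\big(|l'(Y,s')|+|l''(Y,s')|\big)^4<\infty .
$$

Logistic, probit and Cauchit classification are regular. So is regression with additive Gaussian noise under Condition 2.1.

**Theorem 3.6 (Lower bound for each design).** *Fix a regular response family and any $K$-sub-Gaussian covariate laws, with independent tasks or dependent inputs. If $k\le d/2$, $T\ge Ck$ and $\lambda\le1/(4k)$, then*
$$
\inf_{\widehat{\mathcal V}}\sup_{\mathcal P(\lambda)}\mathbb E\,\overline{\sin}_\Theta(\widehat{\mathcal V},\mathcal V)\ge c\,\mathcal R_\star .
$$

The class is empty for $\lambda>1/k$. Unlike the nonlinear lower bounds of CCK, this bound places no upper limit on $T$.

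**Corollary 3.7 (Minimax rate).** *Under the assumptions of Theorems 3.3 and 3.6, the minimax risk in $\overline{\sin}_\Theta$ has order $\mathcal R_\star$. The same holds in $\sin_\Theta$ if $k$ is bounded. Under the assumptions of Theorems 3.4 and 3.6, it holds in both losses for every $k$.*

**Theorem 3.8 (Logarithmically many samples are necessary).** *Consider logistic classification with all covariates independent and uniform on $\{\pm1\}^d$. Let $k<d$, $T\ge k$ and $\lambda\le1/(8k)$. For every $\alpha>0$, there is $C_\alpha$, depending only on $\alpha$, such that*
$$
\inf_{\widehat{\mathcal V}}\sup_{\mathcal P(\lambda)}\mathbb E\sin_\Theta(\widehat{\mathcal V},\mathcal V)\ge e^{-C_\alpha n}\,T^{-\alpha}.
$$
*The left side is also bounded below by a positive number that depends only on $n$.*

For fixed $d,k,\lambda$, the benchmark is $O(T^{-1/2})$. If $n\le(\alpha/C_\alpha)\log T$, the risk is at least $T^{-2\alpha}$. The sample requirement of Theorem 3.3 therefore has the optimal order for bounded $k$.

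## 4 Analysis of the Contractive Multitask Lemma

The fluctuations of $\widehat M$ grow with the largest eigenvalue of $\Sigma_\beta$. A regularized square root removes this dependence and leaves the eigenvectors unchanged.

Let $A_1,A_2,B_1$ be the $d\times T$ matrices with columns $\mathbb Ez_t^{(1)}/\sqrt T$, $\mathbb Ez_t^{(2)}/\sqrt T$ and $\beta_t/\sqrt T$. Put $A=[A_1,A_2]/\sqrt2$ and $B=[B_1,B_1]/\sqrt2$, so that $BB^\top=\Sigma_\beta$. With $D=D(\mathcal U)$, Condition 3.1 gives
$$
\begin{gathered}
\|A-B\|_F\le2LD+q,\qquad \|A_1-A_2\|_F\le2(c_0D+q),\\
\|(I-\Pi_{\mathcal U})(A-B)\|_F\le(\rho+c_0)D+q .
\end{gathered}\tag{2}
$$
For $\tau\ge1$ and a large absolute constant $C_0$, define
$$
\delta_\tau=\delta\sqrt{1+\tau/d},\qquad \nu=\lambda\vee(C_0\delta_\tau)^2,\qquad f(x)=\sqrt{(x+\nu)_+}-\sqrt\nu .
$$

**Lemma 4.1 (Square-root concentration).** *With probability at least $1-e^{-\tau}$, we have $f(\widehat M)=f(AA^\top)+E_1+E_2$, where $E_1,E_2$ are symmetric, $\|E_1\|\le C\delta_\tau$ and $\|E_2\|_F\le\|A_1-A_2\|_F$.*

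The proof is in Appendix A. On this event we prove the three bounds of Theorem 3.2 with $\delta_\tau$ in place of $\delta$. Integrating the tail in $\tau$ then proves the theorem. We will use that $\sqrt{k\nu}=C_0\sqrt k\,\delta_\tau$ whenever $\nu>\lambda$.

**Deterministic reduction.** Put $\widehat Q=f(\widehat M)$, $Q_A=f(AA^\top)$ and $Q=f(\Sigma_\beta)$. The last two matrices are positive semidefinite, and $Q$ has range $\mathcal V$. Since $f$ is nondecreasing, $\mathcal W_j$ is a leading eigenspace of $\widehat Q$.

Applying (F1) to $[A,\sqrt\nu I]$ and $[B,\sqrt\nu I]$ gives $\|Q_A-Q\|_F\le\sqrt2\|A-B\|_F$. Hence $\widehat Q=Q+E_1+E_3$ with $\|E_3\|_F\le5(LD+q)$. Weyl's inequalities give
$$
\lambda_{k+i}(\widehat Q)\le\|E_1\|+\sigma_i(E_3),\qquad \lambda_i(-\widehat Q)\le\|E_1\|+\sigma_i(E_2).
$$
For $j\ge k$, we also have $\sum_{i=j-k+1}^j\sigma_i(E_3)^2\le(k/j)\|E_3\|_F^2$. Treating the positive and negative discarded eigenvalues separately yields
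$$
\|(I-\Pi_{\mathcal W_j})\widehat Q\|_{(k)}\le2\sqrt k\|E_1\|+\|E_2\|_F+\sqrt{k/j}\,\|E_3\|_F .
$$
Replacing $\widehat Q$ by $Q_A$ and using (2), we obtain
$$
\|(I-\Pi_{\mathcal W_j})Q_A\|_{(k)}\le\big(4c_0+5L\sqrt{k/j}\big)D+C(\sqrt k\,\delta_\tau+q). \tag{3}
$$

**Pruning.** Since $Q$ has rank $k$, (3) with $j=k$ gives $\|(I-\Pi_{\mathcal W_k})Q\|_F\le C(D+\sqrt k\delta_\tau+q)$. If $\nu=\lambda$, then $f(x)\ge\sqrt x/3$ for $x\ge\lambda$, and (b) follows. If $\nu>\lambda$, it follows from $\|Q-\Sigma_\beta^{1/2}\|_F\le\sqrt{k\nu}$.

Part (c) is trivial when $\nu>\lambda$. Otherwise, Weyl's inequality gives
$$
\tfrac13\sqrt\lambda\,\sin_\Theta(\mathcal W_k,\mathcal V)\le\|(I-\Pi_{\mathcal W_k})Q\|\le2\|\widehat Q-Q\|\le C(D+\delta_\tau+q).
$$

**Expansion.** Write $\mathcal W=\mathcal W_{N_0k}$, and let $\Pi$ be the projector onto the row space of $B$. It has rank $k$. Since $B=(B-A)\Pi+A\Pi$, (2) gives
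$$
D(\mathcal U+\mathcal W)\le(\rho+c_0)D+q+\|(I-\Pi_{\mathcal W})A\Pi\|_F .
$$
Fix $\epsilon\le\frac12$. Split the singular value decomposition as $A=A_{\rm hi}+A_{\rm lo}$ at the level $\epsilon\sqrt\nu$.

For $s\ge\epsilon\sqrt\nu$, we have $f(s^2)\ge s^2/(s+2\sqrt\nu)\ge\epsilon s/3$. Thus $A_{\rm hi}=Q_AZ$ with $\|Z\|\le3/\epsilon$, and
$$
\|(I-\Pi_{\mathcal W})A_{\rm hi}\Pi\|_F\le(3/\epsilon)\,\|(I-\Pi_{\mathcal W})Q_A\|_{(k)} .
$$

If $\nu>\lambda$, then $\|A_{\rm lo}\Pi\|_F\le\sqrt{k\nu}$. Suppose now that $\nu=\lambda$. Let $P_l,P_r$ project onto the column and row spaces of $A_{\rm lo}$, and put $x=\|P_r\Pi\|_F$ and $y=\|P_l\Pi_{\mathcal V}\|_F$. Then
$$
\sqrt\lambda\,x\le\|\Pi_{\mathcal V}BP_r\|_F\le\epsilon\sqrt\lambda\,y+\|A-B\|_F,\qquad
\sqrt\lambda\,y\le\|P_lB\Pi\|_F\le\epsilon\sqrt\lambda\,x+\|A-B\|_F .
$$
Hence $\sqrt\lambda\,x\le2\|A-B\|_F$, and $\|A_{\rm lo}\Pi\|_F\le\epsilon\sqrt\lambda\,x\le2\epsilon\|A-B\|_F$.

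**Resulting bound.** Combining these estimates with (3) gives
$$
D(\mathcal U+\mathcal W)\le\Big[\rho+c_0+4\epsilon L+\frac3\epsilon\Big(4c_0+\frac{5L}{\sqrt{N_0}}\Big)\Big]D+\frac C\epsilon(\sqrt k\,\delta_\tau+q).
$$
Choose $\epsilon$ small, and then $c_0$ small and $N_0$ large, so that the bracket is at most $(1+\rho)/2$. This proves (a). ∎

## 5 Instantiations of the Contractive Multitask Lemma

### 5.1 The Task Statistic

Fix one task and drop the index $t$. Let $\dim\mathcal U\le p$, where $p\ge1$, and put $\Delta=\operatorname{dist}(\beta,\mathcal U)$.

We first replace every observation with $\|\Pi_{\mathcal U}X\|^2>C_1p$ by $(0,g(0))$, where $C_1$ is a large constant. This preserves the regression model. All expectations in this subsection and in Appendix B refer to the trimmed law.

Let $G$ be an antiderivative of $g$, and define
$$
\mathcal L(b)=\mathbb E[G(X^\top b)-YX^\top b],\qquad F(b)=\mathbb E\big[X\big(Y-g(X^\top b)\big)\big].
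$$

**Lemma 5.1 (Population contraction).** *There are constants $B_0,L,\gamma_0>0$ and $\rho<1$ with the following property. The minimizer $\bar\beta$ of $\mathcal L$ over $\mathcal U$ satisfies $\|\bar\beta\|\le B_0$ and $\|\bar\beta-\beta\|\le C\Delta$. The surrogate $\bar\beta+\gamma_0F(\bar\beta)$ satisfies Condition 3.1(2).*

An ordinary plug-in estimate of this surrogate is biased even when $\Delta=0$. To cancel the bias we use random weights
$$
w=2e^{\mathrm i\phi},\qquad \phi\ \text{ with density }\ \frac{1+\cos\phi}{2\pi}\ \text{ on }(-\pi,\pi).
$$
If $f$ is holomorphic in the disc $|\omega|<2$ and continuous on its closure, Cauchy's formula gives
$$
\mathbb Ef(w)=f(0)+f'(0). \tag{4}
$$
An observation with weight zero has no influence on an estimating equation, and its first-order influence is affine in its response. By (4), averaging over the weight therefore makes any holomorphic function of the root affine in that response. Mean-zero noise then causes no bias. Appendix B makes this precise.

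**Estimator.** Take three independent blocks of $m$ observations and a step size $\gamma\in\{0,\gamma_0\}$.

1. On the first block, minimize the empirical version of $\mathcal L$ over $\{b\in\mathcal U:\|b\|\le B_0\}$. Call the result $b_0$.
2. On the second block, draw independent weights $w_i$ and standard normal variables $Z_i$. For a small constant $r$, let $\widehat b$ be the solution in $\{b\in\mathcal U_{\mathbb C}:\max_i|X_i^\top(b-b_0)|\le r/2\}$ of
$$
\sum_{i=1}^m w_i\,\Pi_{\mathcal U}X_i\,\big(Y_i+2KZ_i-g(X_i^\top b)\big)=0. \tag{5}
$$
If there is no unique solution, $\widehat b$ may be arbitrary.
3. With $\widehat F$ the empirical version of $F$ on the third block, return $z=\operatorname{Re}\big[\widehat b+\gamma\widehat F(\widehat b)\big]$.

**Proposition 5.2 (Verification of the conditions).** *For every $c_0>0$, there are constants $c,C$ such that the following holds. Let $m\ge Cp\log(2p)$ and $q=e^{-cm/p}$. There is a random vector $z^*$ with $\mathbb P(z\ne z^*)\le q$ such that, conditionally on the covariates of the second block,*
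$$
\|\mathbb Ez^*-\bar\beta-\gamma F(\bar\beta)\|\le c_0\Delta+q
$$
*and $z^*-\mathbb Ez^*$ is $(C/\sqrt m)$-sub-Gaussian. If $\gamma=0$, then $z^*$ depends only on the second block and on the variables $w_i,Z_i$.*

### 5.2 Task-Dependent Designs: Proof of Theorem 3.3

**Batches.** Let $J=\lceil\log(nT)\rceil$ and $f_j=\frac14(j^{-2}+J^{-1})$, so that $\sum_{j\le J}f_j\le1$. For a large constant $C_*$, form $J$ disjoint batches as follows.

- If $n\ge C_*kJ^2$, batch $j$ contains $\lfloor f_jn\rfloor$ observations of every task.
- Otherwise, each task is assigned independently, with all its observations, to batch $j$ with probability $f_j$.

Since $k\le T$, the hypothesis $n\ge Ck\log^aT$ implies $n\ge C_*kJ^a$ for $a=1,2$, once $C$ is large. In both cases, each task in a batch therefore has at least $C_*kJ/8$ observations there. The second case occurs only when $T\ge k^2$.

**Estimator.** Take $L,\rho,\gamma_0$ from Lemma 5.1 and $c_0,N_0$ from Theorem 3.2. Start from any $k$-dimensional $\mathcal U$. For $j=J,J-1,\dots,1$, run one *epoch* on batch $j$:

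- perform $N_1$ rounds of $\mathcal U\leftarrow\mathcal U+\mathcal W_{N_0k}$, where $N_1$ is a large constant;
- then perform one round of $\mathcal U\leftarrow\mathcal W_k$.

Each round uses its own equal share of the batch's observations of each task, and computes two independent copies of $z$ with $\gamma=\gamma_0$. Empty batches are skipped. The output $\widehat{\mathcal V}$ is the final $\mathcal U$.

**The batches preserve the geometry.** We may assume $R\le1$. In the second case, $n\le CT$ and $J\le C\log T$. The second term of $R$ then gives
$$
T\lambda\ge\sqrt{dT}/n\ge T^{1/4}/(C_*J^2).
$$
On $\mathcal V$, we have $\|\Sigma_\beta^{-1/2}\beta_t\|^2\le1/\lambda$. By (F3), every batch $j$ has between $f_jT/2$ and $2f_jT$ tasks, and task covariance between $\Sigma_\beta/4$ and $4\Sigma_\beta$, except with probability
$$
4Jk\,e^{-cT\lambda/J}\le C/T\le C/\sqrt{nT}\le CR .
$$
Condition on such a partition. In both cases, the representation error $D_j$ of batch $j$ satisfies $D/2\le D_j\le2D$.

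**One epoch.** Every subspace that occurs has dimension at most $p=(1+N_0N_1)k$. For $C_*$ large, Proposition 5.2 applies with $q\le(nT)^{-2}$.

In each round, condition on the past and on the covariates of all second blocks. The vectors $z^*$ then satisfy Condition 3.1. In batch $j$, the parameter $\delta$ is at most $C\sqrt\lambda R/f_j\le Cj^2\sqrt\lambda R$. Replacing every $z$ by $z^*$ changes an expected value of $D_j$ by at most $2Tq$. Moreover, $Tq\le(nT)^{-1/2}\le\sqrt{k\lambda}R$.

Apply Theorem 3.2(a) $N_1$ times and Theorem 3.2(b) once. For $N_1$ large, the factor multiplying $D_j(\mathcal U_{\rm in})$ is at most $1/16$. Therefore
$$
\mathbb E\,D(\mathcal U_{\rm out})\le\tfrac14\,\mathbb E\,D(\mathcal U_{\rm in})+Cj^2\sqrt{k\lambda}\,R .
$$

**Resulting bound.** Iterating over the epochs gives
$$
\mathbb E\,D(\widehat{\mathcal V})\le4^{-J}+C\sqrt{k\lambda}\,R\sum_{j\ge1}j^24^{1-j}\le C\sqrt{k\lambda}\,R .
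$$
Now (1) gives the stated rate.

**Computation.** There are $O(\log(nT))$ rounds, each with one eigendecomposition. The pilot $b_0$ solves a convex program. On the good event of Appendix B, equation (5) is strongly monotone and Lipschitz on its convex search set, so the projected fixed-point iteration with a small constant step converges geometrically. Stopping the solvers at inverse-polynomial accuracy adds an error to $\widehat M$ that is absorbed in the term $E$ of Appendix A. We count arithmetic operations and evaluations of $g$. ∎

### 5.3 Shared Inputs: Proof of Theorem 3.4

Use one round with $\mathcal U=\mathbb R^d$, $\gamma=0$ and $m=\lfloor n/6\rfloor$, and return $\mathcal W_k$. Here $\Delta_t=0$, $\bar\beta_t=\beta_t$ and $q\le(nT)^{-2}$.

Given all covariates, the $2T$ vectors $z^*$ are independent, by the last assertion of Proposition 5.2. They satisfy Condition 3.1 with $\widetilde\beta_t=\beta_t$. Theorem 3.2(c) and a union bound give risk at most $C(R+q/\sqrt\lambda)+2Tq\le CR$. ∎

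## 6 Discussion

Once each task has order $k\log T$ observations, unknown and heterogeneous covariate laws do not change the rate of shared-subspace estimation. With much fewer than $\log T$ observations, the covariate law can decide whether a polynomial rate is possible at all.

Three questions remain. We proved that $\log T$ observations are necessary, but not that the product $k\log T$ is necessary for growing $k$. For growing $k$ and $n\ll d$, our bound is sharp in the root-mean-square loss, and the operator loss is determined only up to a factor $\sqrt k$. Finally, the bias correction needs a known analytic link, and we do not know the threshold for links of finite smoothness.

## Appendix A. Proof for Section 4: Square-Root Concentration

Write $z_t^{(a)}=\mu_t^{(a)}+\varepsilon_t^{(a)}$ with centered errors, and let $\operatorname{sym}M=(M+M^\top)/2$. Put
$$
S=(AA^\top+\nu I)^{1/2},\qquad P=\tfrac12(A_1-A_2)(A_1-A_2)^\top,\qquad N=\widehat M+\nu I+P .
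$$
Since $\operatorname{sym}(A_1A_2^\top)+P=AA^\top$, we have $N=S^2+G+E$, where
$$
G=\operatorname{sym}\frac1T\sum_t\big(\mu_t^{(1)}\varepsilon_t^{(2)\top}+\mu_t^{(2)}\varepsilon_t^{(1)\top}\big),\qquad
E=\operatorname{sym}\frac1T\sum_t\varepsilon_t^{(1)}\varepsilon_t^{(2)\top}.
$$

The map $\mathcal S(M)=SM+MS$ is self-adjoint and invertible on symmetric matrices. Let $Y=\mathcal S^{-1}(G)$. For a unit vector $v$, put $M_v=\mathcal S^{-1}(vv^\top)$. In an eigenbasis of $S$, with eigenvalues $s_i$, its entries are $v_iv_j/(s_i+s_j)$. Hence $\|M_vA\|_F\le\|M_vS\|_F\le1$. It follows that
$$
v^\top Yv=\frac1T\sum_t\big(\varepsilon_t^{(2)\top}M_v\mu_t^{(1)}+\varepsilon_t^{(1)\top}M_v\mu_t^{(2)}\big)
$$
has $\psi_2$-norm at most $C\sigma/\sqrt T$. Also, $v^\top Ev$ is an average of independent centered variables with $\psi_1$-norm at most $\sigma^2$. A net argument gives, with probability at least $1-e^{-\tau}$,
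$$
\|Y\|\le C\delta_\tau,\qquad \|E\|\le C\sigma^2\Big(\sqrt{\tfrac{d+\tau}T}+\tfrac{d+\tau}T\Big)\le C\sqrt\nu\,\delta_\tau .
$$

Now $N=(S+Y)^2+E-Y^2$. For $C_0$ large, $S+Y\succeq\frac12\sqrt\nu I$ and $N\succ0$. By (F1), the matrix $E_1=N^{1/2}-S$ satisfies
$$
\|E_1\|\le\|Y\|+2\|E-Y^2\|/\sqrt\nu\le C\delta_\tau .
$$

Since $N-P\succeq-P$, the negative part of $N-P$ has trace at most $\operatorname{tr}P$. Thus $\|(N-P)_+-N\|_*\le2\operatorname{tr}P=\|A_1-A_2\|_F^2$. By (F1), the matrix $E_2=(N-P)_+^{1/2}-N^{1/2}$ has $\|E_2\|_F\le\|A_1-A_2\|_F$. Finally, $f(\widehat M)-f(AA^\top)=E_1+E_2$. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Lemma 5.1

By Markov's inequality, an observation is trimmed with probability at most $C/C_1$. By Cauchy–Schwarz, the trimmed law has $\mathbb EXX^\top\succeq(2K)^{-1}I$ once $C_1$ is large.

Likewise, for each radius $B$ there is $M$ such that $\mathbb E[(v^\top X)^2\mathbf 1\{|b^\top X|\le M\}]\ge1/(4K)$ for all unit $v$ and all $\|b\|\le B$. Since $g'$ is positive and bounded, there are $\kappa_B>0$ and $C_2$ with
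$$
\kappa_BI\preceq\mathbb E[g'(X^\top b)XX^\top]\preceq C_2I\qquad(\|b\|\le B),
$$
where $C_2$ does not depend on $B$.

The function $\mathcal L$ is strictly convex, has gradient $-F$, and is minimized at $\beta$. By convexity, $\mathcal L(b)-\mathcal L(\beta)\ge\frac12\kappa_2\|b-\beta\|$ when $\|b-\beta\|\ge1$. Also $\mathcal L(0)-\mathcal L(\beta)\le C_2/2$. So $\bar\beta$ exists and $\|\bar\beta\|\le B_0:=2+C_2/\kappa_2$. Put $\kappa=\kappa_{B_0}$.

We have $F(\bar\beta)\perp\mathcal U$ and $F(\bar\beta)=H(\beta-\bar\beta)$, where $H$ is an average of Hessians and $\kappa I\preceq H\preceq C_2I$. Let $\beta_\perp=(I-\Pi_{\mathcal U})\beta$. Then
$$
\langle F(\bar\beta),\beta_\perp\rangle=\langle F(\bar\beta),\beta-\bar\beta\rangle\ge\max\big\{\kappa\|\beta-\bar\beta\|^2,\ \|F(\bar\beta)\|^2/C_2\big\}.
$$
By Cauchy–Schwarz, this gives $\|F(\bar\beta)\|\le C_2\Delta$ and then $\|\beta-\bar\beta\|\le C\Delta$. With $\gamma_0=1/C_2$, it also gives
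$$
\|\beta_\perp-\gamma_0F(\bar\beta)\|^2\le\Delta^2-\gamma_0\langle F(\bar\beta),\beta_\perp\rangle\le(1-\kappa/C_2)\Delta^2 .
$$
These are the required bounds. ∎

### B.2 Proof of Proposition 5.2

Call a quantity *negligible* if it is at most $Cm^Ce^{-cm/p}$. Under the hypothesis on $m$, a negligible quantity is at most $q$, after adjusting constants.

The radius $r<r_0$ is fixed in Step 3. For a constant $C_3$, chosen large after $r$, put
$$
\varrho=\max\Big\{C_3\sqrt{p/m},\ \frac r{16\sqrt{C_1p}}\Big\}\le1 .
$$

**Step 1: two probability bounds.** For every fixed $h\in\mathcal U_{\mathbb C}$ with $\|h\|\le\varrho$,
$$
\mathbb P(|X^\top h|>r/16)\ \text{ is negligible}. \tag{6}
$$
If the second term defines $\varrho$, this probability is zero by trimming. Otherwise the claim follows from sub-Gaussianity.

Next, let $V_1,\dots,V_m\in\mathcal U_{\mathbb C}$ be independent and centered, with marginals of $\psi_1$-norm at most $a$. Bernstein's inequality and a net give
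$$
\mathbb P\Big(\Big\|\frac1m\sum_iV_i\Big\|>as\Big)\le C^pe^{-cms^2}\qquad(0<s\le1). \tag{7}
$$
This is negligible when $s$ is a fixed constant. It is also negligible when $s$ is a fixed multiple of $\varrho$ and $C_3$ is large.

**Step 2: the pilot.** For suitable $c$ and $M$, the sets $\{|v^\top X|\ge c,\ |b^\top X|\le M\}$ have probability bounded below, uniformly over unit $v\in\mathcal U$ and $b\in\mathcal U$ with $\|b\|\le B_0$. This follows from the Paley–Zygmund and Markov inequalities. These sets form a class of VC dimension $O(p)$.

Hence, except with probability $2e^{-cm}$, the empirical loss is $c$-strongly convex on the pilot's feasible set. Then $\|b_0-\bar\beta\|$ is at most $C$ times the norm of its gradient along $\mathcal U$ at $\bar\beta$. That gradient is centered. By (7), $\|b_0-\bar\beta\|\le\varrho$ except with negligible probability.

**Step 3: stability of the weighted equation.** On the second block, write
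$$
u_i=\Pi_{\mathcal U}X_i,\qquad \theta_i=X_i^\top\bar\beta,\qquad e_i=g(X_i^\top\beta)-g(\theta_i),\qquad \xi_i=Y_i+2KZ_i-g(X_i^\top\beta).
$$
Then $\mathbb E[u_ie_i]=\Pi_{\mathcal U}F(\bar\beta)=0$ and $\|e_i\|_{\psi_2}\le C\Delta$. For $h\in\mathcal U_{\mathbb C}$, define
$$
\|h\|_X=\max_i|u_i^\top h|,\qquad \Phi_w(h)=\frac1m\sum_iw_iu_i\big(g(\theta_i+u_i^\top h)-g(\theta_i)\big).
$$
For $0\le j\le m$, put
$$
\zeta_j=\frac1m\sum_{i\le j}w_iu_ie_i,\qquad \zeta_{m+j}=\zeta_m+\frac1m\sum_{i\le j}w_iu_i\xi_i .
$$
Equation (5) reads $\Phi_w(b-\bar\beta)=\zeta_{2m}$.

Let $H_0=\mathbb E[g'(\theta_1)u_1u_1^\top]$, which is at least $\kappa I$ on $\mathcal U$. Call $w\in\mathbb C^m$ *admissible* if $\max_i|w_i|\le2$ and $\|\Phi_w'(0)-H_0\|\le\kappa/4$.

Suppose $\|m^{-1}\sum_iu_iu_i^\top\|\le C_4$, where $C_4$ is a large constant, and fix $r\le\kappa/(8KC_4)$. Let $w$ be admissible. Consider the convex set where $|u_i^\top h|\le r$ for all $i$ with $w_i\ne0$. On it, $\|\Phi_w'(h)-H_0\|\le\kappa/2$, so
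$$
\operatorname{Re}\langle\Phi_w(h)-\Phi_w(h'),h-h'\rangle\ge\tfrac\kappa2\|h-h'\|^2 . \tag{8}
$$
Thus $\Phi_w(h)=\zeta$ has at most one solution $h(w,\zeta)$ with $\|h\|_X\le r$. Where solutions exist for admissible weights, (8) gives
$$
\|h(w,\zeta)\|\le\frac2\kappa\|\zeta\|,\qquad
\|h(w,\zeta)-h(w',\zeta')\|\le C\Big(\|\zeta-\zeta'\|+\frac{\|w-w'\|}{\sqrt m}\Big). \tag{9}
$$

An *elementary change* moves at most one weight within the disc of radius $2$, and moves $\zeta$ by at most $8\sqrt{C_1/m}$. We claim the following.

> **(S)** If $\|\Phi_w'(0)-H_0\|\le\kappa/8$ and $\|h(w,\zeta)\|_X\le r/2$, then a solution still exists after any elementary change. It moves by at most $C/\sqrt m\le r/(16\sqrt{C_1p})$.

Indeed, $\Phi_w'(0)$ moves by at most $Cp/m$, so the new weights $w'$ are admissible. At the old solution, $\|\Phi_{w'}-\zeta'\|\le C/\sqrt m$. By (8), the field $\Phi_{w'}-\zeta'$ points outward on a sphere of radius $C'/\sqrt m$ around that solution. The enclosed ball lies in $\{\|h\|_X\le r\}$. Brouwer's theorem gives a zero inside it.

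**Step 4: existence of the roots.** For $i\le m$ and $j\le2m$, set $w_i=0$ on both sides of $\Phi_w(h)=\zeta_j$. Let $h^{(j,i)}$ be the solution of the resulting equation in $\{\max_{l\ne i}|u_l^\top h|\le r\}$, if it exists, is unique and has norm at most $\varrho$. Otherwise put $h^{(j,i)}=0$. This vector is independent of $X_i$.

The following statements all hold except with negligible probability.

1. The matrices $m^{-1}\sum u_iu_i^\top$ and $m^{-1}\sum e_i^2u_iu_i^\top$ have norm at most $C_4$, and $\|\Phi_w'(0)-H_0\|\le\kappa/8$.
2. For all $i$, $|e_i|,|\xi_i|\le\sqrt{m/p}$.
3. For all $j$, $\|\zeta_j\|\le\kappa\varrho/4$. Also $\|\zeta_m\|\le c_0'\Delta$, for any prescribed constant $c_0'>0$.
4. For all $i,j$, $|u_i^\top h^{(j,i)}|\le r/16$. Also $\|b_0-\bar\beta\|_X\le r/16$.

The first and last bounds of item 1 follow from Bernstein's inequality and a net, since $\mathbb Ew_i=1$. For the middle bound, trimming and Cauchy–Schwarz give $\mathbb E(e_i^2u_iu_i^\top)^l\preceq(C_1p)^{l-1}C^l\,l!\,I$. Hence $\mathbb E\exp(se_i^2u_iu_i^\top)\preceq e^{Cs}I$ for $s=c/p$, and (F3) applies. Item 2 is a sub-Gaussian tail bound. Item 3 follows from (7), and item 4 from (6) and Step 2.

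On this event, we show by induction that $h_j=h(w,\zeta_j)$ exists and satisfies $\|h_j\|_X\le r/8$. This holds for $h_0=0$.

Passing from $\zeta_{j-1}$ to $\zeta_j$ is an elementary change. So $h_j$ exists by (S), with $\|h_j\|_X\le r/4$, and $\|h_j\|\le\varrho/2$ by (9). Setting $w_i=0$ is another elementary change. The resulting root has norm at most $\varrho$, and by (8) it equals $h^{(j,i)}$. By (S) and item 4, $|u_i^\top h_j|\le r/8$. This holds for every $i$ and completes the induction.

The search set of (5) contains $\bar\beta+h_{2m}$ and lies in $\{\|b-\bar\beta\|_X\le r\}$. Hence $\widehat b=\bar\beta+h_{2m}$.

Finally, let $X_0$ be an additional independent covariate. By (6), we may also require $|X_0^\top h_j|\le r/16$ for all $j$. Let $\mathcal G$ be the resulting *good event*, whose complement has negligible probability.

**Step 5: concentration.** Let $\mathbf X$ denote the covariates of the second block. Call a value of $\mathbf X$ *typical* if $\mathbb P(\mathcal G^c\mid\mathbf X)\le\mathbb P(\mathcal G^c)^{1/2}$. By Markov's inequality, atypical values have negligible probability. For them we set $z^*=\bar\beta+\gamma F(\bar\beta)$.

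From now on we condition on a typical value. The first two bounds of item 1 then hold surely.

By (9) and (F4), extend $h(w,\zeta)$ to all $(w,\zeta)$, keeping the Lipschitz bound up to a constant. Compose the extension with the projection onto the unit ball of $\mathcal U_{\mathbb C}$. Let $h_j^*$ be the value of this map at $(w,\zeta_j)$. On $\mathcal G$, we have $h_j^*=h_j$. Define
$$
\Psi(h)=h+\gamma\big(F(\bar\beta+h)-F(\bar\beta)\big).
$$
This map is $C$-Lipschitz, because $g$ is Lipschitz on $\mathbb C$.

For a real unit vector $v$, consider $\operatorname{Re}v^\top\Psi(h_{2m}^*)$. Given $w$, it is $(C/\sqrt m)$-Lipschitz in $\xi$. Its expectation over $\xi$ is $(C/\sqrt m)$-Lipschitz in $w$, because item 1 gives
$$
\mathbb E_\xi\Big\|\frac1m\sum_i(w_i-w_i')u_i(e_i+\xi_i)\Big\|
\le\frac C{\sqrt m}\Big(\|w-w'\|+\mathbb E_\xi\big(\textstyle\sum_i|w_i-w_i'|^2\xi_i^2\big)^{1/2}\Big)
\le\frac{C\|w-w'\|}{\sqrt m}.
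$$
The negative log-density of $\phi$ has second derivative $\frac12\sec^2(\phi/2)\ge\frac12$. Apply (F2) first to $\xi$ and then to the angles of the weights. It follows that $\operatorname{Re}\Psi(h_{2m}^*)$, after centering, is $(C/\sqrt m)$-sub-Gaussian.

**Step 6: the mean.** For a real unit vector $v$, we have $v^\top\Psi(h)=\mathbb E_{X_0}\psi(h)$, where
$$
\psi(h)=v^\top h-\gamma\,(v^\top X_0)\big(g(X_0^\top\bar\beta+X_0^\top h)-g(X_0^\top\bar\beta)\big).
$$
On the unit ball of $\mathcal U_{\mathbb C}$, $|\psi|\le C\sqrt p\,(1+|v^\top X_0|)$.

Fix $1\le j\le m$. Let $f(\omega,s)$ be the value of $\psi(h_{m+j}^*)$ when $(w_j,\xi_j)$ is replaced by $(\omega,s)$. Put $\bar f(s)=\mathbb E_{w_j}f(w_j,s)$. The random function $\bar f$ does not depend on $(w_j,\xi_j)$.

Suppose $\mathcal G$ holds, $|\omega|\le2$ and $|s|\le\sqrt{m/p}$. The replacement is then an elementary change. So a root $h$ exists, with $\|h\|_X\le r/4$, $|X_0^\top h|\le r/8$ and $\|h\|\le1$. By the implicit function theorem, it is holomorphic in $\omega$. At $\omega=0$, it does not depend on $s$, and there
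$$
\partial_\omega h=\frac1m\,\Phi_w'(h)^{-1}u_j\big(e_j+s-g(\theta_j+u_j^\top h)+g(\theta_j)\big)
$$
is affine in $s$. By (4), $\bar f$ is affine on $[-\sqrt{m/p},\sqrt{m/p}\,]$ whenever $\mathcal G$ holds.

Since $\xi_j$ is centered and independent of $\bar f$,
$$
\mathbb E\psi(h_{m+j}^*)-\mathbb E\psi(h_{m+j-1}^*)=\mathbb E\big[\bar f(\xi_j)-\bar f(0)-\xi_j\big(\bar f(1)-\bar f(0)\big)\big].
$$
The integrand vanishes on $\mathcal G$ and has $L^2$-norm at most $C\sqrt p$. By Cauchy–Schwarz, the difference is negligible, uniformly in $v$.

Sum over $j$, and recall that $\|h_m\|\le2c_0'\Delta/\kappa$ on $\mathcal G$. This gives
$$
\|\mathbb E\Psi(h_{2m}^*)\|\le Cc_0'\Delta+\text{a negligible term}. \tag{10}
$$
Choose $c_0'$ so that $Cc_0'\le c_0$.

**Step 7: the third block.** Put $b^*=\bar\beta+h_{2m}^*$. It has bounded norm and is independent of the third block. Let $\chi$ be the indicator that $m^{-1}\sum_i|Y_i-g(X_i^\top b^*)|^2\le C_5$ on that block. For $C_5$ large, $\chi=0$ has probability at most $e^{-cm}$. Define
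$$
W=\chi\operatorname{Re}\big(\widehat F(b^*)-F(b^*)\big).
$$

Given $b^*$, Bernstein's inequality gives $\mathbb P(|v^\top W|>s)\le2e^{-cms^2}$ for $s$ up to any fixed constant. For larger $s$, the same bound follows from
$$
|v^\top W|\le C+C\Big(\frac1m\sum_i(v^\top X_i)^2\Big)^{1/2}.
$$
Thus $W$ is $(C/\sqrt m)$-sub-Gaussian. Its mean is negligible by Cauchy–Schwarz, since $\widehat F(b^*)-F(b^*)$ is centered.

Set
$$
z^*=\bar\beta+\gamma F(\bar\beta)+\operatorname{Re}\Psi(h_{2m}^*)+\gamma W .
$$
Then $z=z^*$ on $\mathcal G\cap\{\chi=1\}$. Step 5, (10) and the bounds on $W$ give the stated properties. ∎

## Appendix C. Lower-Bound Proofs

### C.1 Proof of Theorem 3.6

For $\theta\in\mathbb R^n$, let $P_\theta$ be the law of independent responses with indices $\theta_i$. Fix $\theta$ and put $Q_a=\frac12(P_{\theta+a}+P_{\theta-a})$.

**Lemma C.1.** *For a regular family, the squared Hellinger distance satisfies*
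$$
H^2(Q_a,Q_{a'})\le C\|a-a'\|^2\min\{1,\|a\|^2+\|a'\|^2\}.
$$

*Proof.* Put $e=a'-a$. Differentiating the square root of the density along the segment shows that $H^2$ is at most the largest Fisher information in direction $e$ on that segment. It suffices to bound this information at a point $a$ by $C\|e\|^2\min\{1,\|a\|^2\}$.

Let $p_\pm$ be the densities of $P_{\theta\pm a}$. Put $s_\pm=\sum_ie_il'(Y_i,\theta_i\pm a_i)$ and $\Lambda=\log(p_+/p_-)$. The score of $Q_a$ is
$$
\frac{p_+s_+-p_-s_-}{p_++p_-}=\tfrac12\tanh(\Lambda/2)(s_++s_-)+\tfrac12(s_+-s_-).
$$
The left side and Jensen's inequality give the bound $C\|e\|^2$.

Now let $\|a\|\le1$, and take $L^4$-norms under $p_+$. The variable $s_+$ is a sum of independent centered terms, so $\|s_+\|_4\le C\|e\|$. The mean value theorem gives $\|s_+-s_-\|_4\le C\sum_i|e_ia_i|\le C\|e\|\|a\|$. Taylor expansion shows that $\Lambda$ differs from the centered sum $2\sum_ia_il'(Y_i,\theta_i+a_i)$ by at most $C\|a\|^2$ in $L^4$. Hence $\|\Lambda\|_4\le C\|a\|$.

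The score therefore has $L^2$-norm at most $C\|e\|\|a\|$ under $p_+$. The same holds under $p_-$ by symmetry. ∎

**The prior.** Put $\epsilon=c\mathcal R_\star$. Draw $\Xi\in\{\pm1\}^{(d-k)\times k}$ and $\omega_1,\dots,\omega_T\in\{\pm1\}^k$ uniformly and independently. Set
$$
E=\frac{\epsilon\,\Xi}{\sqrt{d-k}},\qquad B_\Xi=\begin{pmatrix}I_k\\E\end{pmatrix},\qquad \beta_t=\sqrt{2\lambda}\,B_\Xi\,\omega_t .
$$
Let $\mathcal A$ be the event that $\|E\|^2\le0.1$ and $T^{-1}\sum_t\omega_t\omega_t^\top\succeq\frac12I$. For small $c$ and $T\ge Ck$, it has probability at least $0.9$. On $\mathcal A$, the tasks belong to $\mathcal P(\lambda)$, and $\mathcal V$ is the column space of $B_\Xi$.

**Neighboring hypotheses.** Let $\Xi$ and $\Xi'$ differ in one entry of column $j$, and let $b,b'$ be the $j$th columns of $B_\Xi,B_{\Xi'}$. Reveal all covariates and all signs $\omega_{t,l}$ with $l\ne j$.

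The tasks are then independent. Task $t$ has law $Q_a$ or $Q_{a'}$ with a common $\theta$, where $a_i=\sqrt{2\lambda}X_{t,i}^\top b$ and $a_i'=\sqrt{2\lambda}X_{t,i}^\top b'$. Apply Lemma C.1, sum over tasks, and average over the covariates using their fourth moments. The squared Hellinger distance between the two data laws is at most
$$
CT\min\{n\lambda,n^2\lambda^2\}\,\epsilon^2/d\le Cc^2 .
$$
For small $c$, their total variation distance is at most $0.2$. By Assouad's argument, every estimator of $\Xi$ has an expected fraction of wrong entries of at least $0.4$.

**From signs to subspaces.** Estimate $\Xi$ by the signs of the lower-left $(d-k)\times k$ block of $\Pi_{\widehat{\mathcal V}}$, and let $\varphi\in[0,1]$ be the fraction of errors. This block is at Frobenius distance at least $\epsilon\sqrt{k\varphi}\ge\epsilon\sqrt k\,\varphi$ from $E$.

On $\mathcal A$, the corresponding block of $\Pi_{\mathcal V}$ is $E(I+E^\top E)^{-1}$, which is within $0.1\,\epsilon\sqrt k$ of $E$. Therefore
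$$
\mathbb E\big[\|\Pi_{\widehat{\mathcal V}}-\Pi_{\mathcal V}\|_F\mathbf 1_{\mathcal A}\big]\ge\epsilon\sqrt k\,(0.4-0.1-0.1).
$$
The left side is at most the worst-case Frobenius risk over $\mathcal P(\lambda)$. ∎

### C.2 Proof of Theorem 3.8

Fix an integer $N\ge1$ with $N+1\ge1/\alpha$. In this subsection, constants depend only on $N$. Let $\pi$ be the uniform law on $[\frac12,1]$, and put
$$
\psi_{aj}(\theta)=\frac{\theta^je^{a\theta}}{(1+e^\theta)^n},\qquad 0\le a\le n,\quad 0\le j\le N .
$$

**Lemma C.2.** *For all real coefficients, $\sum_{a,j}|c_{aj}|\le C^n\big\|\sum_{a,j}c_{aj}\psi_{aj}\big\|_{L^1(\pi)}$.*

*Proof.* The denominator is at most $4^n$. It therefore suffices to treat $f=\sum_aq_a(\theta)e^{a\theta}$, where each $q_a$ is a polynomial of degree at most $N$. We measure polynomials by the $\ell_1$-norm of their coefficients.

Let $S$ be translation by $h=1/(4n(N+1))$, and put
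$$
\mathcal D_a=\prod_{a'\ne a}(S-e^{a'h})^{N+1}.
$$
This operator annihilates every term of $f$ except the $a$th. It is a combination of translations by at most $\frac14$, with total coefficient mass at most $C^n$. Hence $\int_{1/2}^{3/4}|\mathcal D_af|\le C^n\int_{1/2}^1|f|$.

On a function $qe^{a\theta}$, each factor acts on $q$ as $(e^{ah}-e^{a'h})+e^{ah}(S-1)$. The first term has modulus at least $h|a-a'|$. The second is nilpotent of order $N+1$ and has norm at most $Ch$. So the inverse of this factor has norm at most $C/(h|a-a'|)$. Moreover,
$$
\prod_{a'\ne a}h|a-a'|=h^n\,a!\,(n-a)!\ge\Big(\frac{hn}{2e}\Big)^n\ge c^n .
$$
Thus $\|q_a\|\le C^n\|e^{-a\theta}\mathcal D_af\|\le C^n\int_{1/2}^{3/4}|\mathcal D_af|$, by equivalence of norms on polynomials of degree at most $N$. Sum over $a$. ∎

**Reduction to two binomials.** For each coordinate vector $e_3,\dots,e_{k+1}$, assign $\lfloor T/k\rfloor$ tasks with that parameter. Give the remaining tasks the parameters $\theta_tv_\eta$ of Example 1, placed in the first two coordinates, with $\theta_t\in[\frac12,1]$ and $0<\eta\le1$. Every such collection belongs to $\mathcal P(1/(8k))$. The subspaces for $\eta$ and $\eta'$ are at distance at least $c|\eta-\eta'|$.

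For the remaining tasks, the index is $\pm\theta_t$ when the first two covariates agree, and $\pm\eta\theta_t$ otherwise. Since $g(-s)=1-g(s)$, the data of such a task can be simulated from two independent counts with laws $\operatorname{Bin}(n,g(\theta_t))$ and $\operatorname{Bin}(n,g(\eta\theta_t))$. Their joint probabilities are
$$
p_{ab}(\theta;\eta)=\binom na\psi_{a0}(\theta)\,f_b(\eta\theta),\qquad f_b(s)=\binom nb\frac{e^{bs}}{(1+e^s)^n}.
$$

**Matching priors.** For $0<\epsilon\le1$, define a linear functional on the span of the $\psi_{aj}$ by
$$
\psi_{aj}\longmapsto\big((1+\epsilon)^{-j}-1\big)\int\psi_{aj}\,d\pi .
$$
By Lemma C.2, its norm with respect to $L^1(\pi)$ is at most $1$ when $\epsilon=C^{-n}$. By the Hahn–Banach theorem, it is represented by a function $\varphi$ with $\|\varphi\|_\infty\le1$. The nonnegative measure $\pi'=(1+\varphi)\pi$ then satisfies
$$
(1+\epsilon)^j\int\psi_{aj}\,d\pi'=\int\psi_{aj}\,d\pi\qquad\text{for all }a,j. \tag{11}
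$$
The case $j=0$ and the binomial theorem show that $\pi'$ is a probability measure.

Compare slope $\eta\le\frac12$ and i.i.d. $\theta_t\sim\pi$ with slope $\eta'=(1+\epsilon)\eta$ and i.i.d. $\theta_t\sim\pi'$. Expand $f_b$ at zero to order $N$. By (11), the Taylor polynomials contribute equally under the two hypotheses. By Cauchy's estimates, the remainders are at most $C^n\eta^{N+1}$.

The two laws of the full data are therefore within total variation distance $TC^n\eta^{N+1}$. Choose $\eta=\frac12(C^nT)^{-1/(N+1)}$, which makes this distance at most $\frac12$. Le Cam's two-point bound gives risk at least $c\,\epsilon\eta\ge e^{-C_\alpha n}T^{-\alpha}$.

**Fixed $n$.** Take an irrational $\eta\in(0,1)$. The exponents $a+b\eta$ are distinct, so the functions $p_{ab}(\cdot\,;\eta)$ are linearly independent. Their Gram matrix in $L^2(\pi)$ remains invertible for $\eta'$ near $\eta$. Hence there is a linear combination $\varphi$ of the functions $p_{ab}(\cdot\,;\eta')$ such that
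$$
\int p_{ab}(\theta;\eta')\,(1+\varphi)\,d\pi=\int p_{ab}(\theta;\eta)\,d\pi\qquad\text{for all }a,b,
$$
and $\|\varphi\|_\infty\to0$ as $\eta'\to\eta$.

Fix $\eta'\ne\eta$, depending only on $n$, with $\|\varphi\|_\infty\le1$. Summing over $a,b$ shows that $(1+\varphi)\pi$ is a probability measure. The two hypotheses then have identical data laws for every $T$, and the risk is at least $c|\eta-\eta'|$. ∎
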